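# The Communication Cost of Soft Clustering in Personalized Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-clustered federated learning models the data of each of $N$ clients as a mixture of $S$ shared distributions. Existing methods learn $S$ cluster models and let each client combine them. This suggests that personalization should cost about $S$ models of communication per client. We show that it can cost about $N$, and we determine the trade-off.

Consider smooth, strongly convex, well-conditioned risks in dimension $d\ge S\ge2$, with sub-exponential gradient noise and $m\ge CN^2d^2$ samples per client. With $Td$ bits per client, the best worst-case speedup over local training is
$$\max\{1,\ \min\{T,N,d\}/S\},$$
up to factors polylogarithmic in $N,d,m$, on every connected network. The lower bound covers all interactive protocols, even with a server. The upper bound is attained by **FedSpan**, a polynomial-time algorithm that needs only $m\ge d$ and uses no cluster separation or warm start.

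For well-conditioned Gaussian least squares with cluster-dependent covariances, $N\le d$ and $Cd\le m\le N^{O(1)}$, we find a threshold at $S\approx\log N$. If $S=o(\log N)$, then $N^{o(1)}$ models per client give speedup $N^{1-o(1)}$. If $\log N\ll S\le N^{o(1)}$, that speedup requires $N^{1-o(1)}$ models per client.

## 1 Introduction

In Decentralized Federated Learning (DFL), clients improve their models by exchanging messages with their neighbors. When their data distributions differ, each client needs a model of its own. **Soft clustering** describes such differences by letting every client draw from its own mixture of $S$ unknown distributions, called clusters (Marfoq et al., 2021; Ruan and Joe-Wong, 2022).

Communication is the scarce resource in this setting. FedEM (Marfoq et al., 2021) exchanges all $S$ cluster models in each round. **FedSPD** (Lin, Yağan and Joe-Wong, 2024) exchanges only one, and it personalizes at the end by mixing the cluster models and fine-tuning locally. Its analysis concerns the cluster models, and assumes that their estimates stay near the optimum throughout training. It leaves open the question that motivates the method: *how much must clients communicate for their personalized models to benefit from each other's data?*

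For hard clusters with known membership, the answer is simple. One runs distributed gradient descent for each cluster, sends $\tilde O(S)$ models per link, and reduces the average error of local training by a factor of about $N/S$.

Soft clustering behaves differently. The clients' *risk functions* span a space of dimension at most $S$, which keeps the statistical cost low. Their *minimizers*, however, depend nonlinearly on the mixture weights. Each client may therefore need information about the clusters at a point that matters to no other client.

Our **contributions** are as follows. All statements concern the worst-case excess risk averaged over clients, for smooth, strongly convex risks with sub-exponential gradient noise and constant condition number.

- We propose **FedSpan**. With $m\ge d$ samples and $Td$ bits per client, it attains speedup $\tilde\Omega(\max\{1,\min\{T,N,d\}/S\})$ on every connected graph. It starts from arbitrary models and never assigns a sample to a cluster (Theorem 5.4).
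- We prove a **matching lower bound** for all interactive protocols when $2\le S\le d$ and $m\ge CN^2d^2$ (Theorem 5.5). For $N\le d$, linear speedup thus needs $\tilde\Omega(N)$ models per client even with two clusters. In the hard instance, knowing the exact cluster centers, mixture weights and sample labels gives no speedup without communication.
- We show that the obstruction also occurs in **Gaussian least squares** with cluster-dependent covariances, already for $m\ge C(d+\log N)$. No budget polynomial in $S$ suffices for the full speedup (Theorem 5.7). For $N\le d$ and polynomially bounded $m$, the required budget jumps from $N^{o(1)}$ to $N^{1-o(1)}$ as $S$ passes $\log N$ (Corollary 5.9).

Section 2 reviews related work and Section 3 gives the model. Section 4 describes FedSpan, and Section 5 states the results. Sections 6 and 7 discuss them and conclude. All proofs are in Appendix A.

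## 2 Related Work

**Clustered federated learning.** Ghosh et al. (2020) analyze hard clustering under separation and a warm start. FedEM and FedSoft (Ruan and Joe-Wong, 2022) treat mixtures and prove convergence results for the shared components. Salehi et al. (2026) study expert recovery from task mixtures, using a frozen representation and a labeled reference set. We know of no earlier published bounds that match in both communication and personalized risk for this model.

**Collaboration through weighted gradients.** Chayti et al. (2021) and Even, Massoulié and Scaman (2022) average the gradients of similar clients. The latter prove optimal sample bounds for known discrepancies, and point out how expensive it is to evaluate every client's gradient at every other client's model. Our results show that under soft clustering a cost of this order can be unavoidable. Fermanian, Le Bars and Bellet (2026) learn convex collaboration weights from kernel mean embeddings. FedSpan uses signed weights, so it does not need similar clients. Shared-representation methods (Collins et al., 2021; Even and Massoulié, 2025) assume a low-rank matrix of optimal parameters, which soft clustering does not imply.

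**Communication lower bounds.** Bit lower bounds for distributed estimation were developed by Zhang et al. (2013) and, with a direct-sum argument, by Garg, Ma and Nguyen (2014). We use the Fisher information method of Barnes, Han and Özgür (2020), adapted to clients with different targets and private side information. The new ingredients are the instances, which embed many independent estimation problems in a few clusters.

**Randomized linear algebra.** Our filter uses norm-squared sampling (Frieze, Kannan and Vempala, 2004) in adaptive rounds (Deshpande et al., 2006). We apply it to matrix powers, in order to control many operator norms at once. Truncation to an enlarged rank, used for quadratic losses, comes from iterative hard thresholding (Jain, Tewari and Kar, 2014; Shen and Li, 2018).

## 3 Problem Formulation

There are $N\ge2$ clients on a connected graph that is known in advance. Client $i$ holds a dataset $\mathcal D_i$ of $m$ independent samples from $\sum_{s=1}^S u_{is}P_s$, where $u_i$ is a probability vector. The datasets are independent. The *label* of a sample is the cluster it came from. Unless stated otherwise, the clusters, weights and labels are unknown.

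Models lie in the unit ball $\mathcal X\subset\mathbb R^d$, and the loss $\ell(x;z)$ is known. Table 1 gives the notation.

| Name | Notation |
|---|---|
| Cluster risk | $F_s(x)=\mathbb E_{z\sim P_s}\ell(x;z)$ |
| Cluster center | $c_s^\star=\arg\min_{\mathcal X}F_s$ |
| Client risk | $f_i=\sum_s u_{is}F_s$ |
| Optimal personalized model | $x_i^\star=\arg\min_{\mathcal X}f_i$ |
| Error of outputs $\hat x_i\in\mathcal X$ | $\mathcal E=\frac1N\sum_i\mathbb E[f_i(\hat x_i)-f_i(x_i^\star)]$ |
| Speedup | $(d/m)/\mathcal E$ |

*Table 1: Notation. When the problem constants are fixed, $d/m$ is the rate of local training.*

We call $d$ bits a *unit*. One model occupies polylogarithmically many units. A protocol has **budget $T$** if it sends at most $TNd$ bits in total.

Our algorithms use only the links of the graph. Our lower bounds hold in the stronger **blackboard model**. There, all clients see every bit, and the earlier bits determine who writes next. Randomness is allowed, the number of rounds is unlimited, and each client computes its output from the board and its own data. This model simulates any network protocol with prescribed message lengths, with or without a server.

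Below, $c$ and $C$ are positive absolute constants that may change between occurrences. Matrix norms are operator norms unless marked otherwise. The parameters $L$, $\kappa$ and $M$ are defined in Section 5.

## 4 Proposed FedSpan Algorithm

Stack the gradients of a group of $n$ clients at a point $x$ as the rows of $G(x)\in\mathbb R^{n\times d}$. For every $x$, the columns of $G(x)$ lie in one subspace $\mathcal U\subset\mathbb R^n$ of dimension at most $S$, namely the column space of the weight matrix $(u_{is})$. FedSpan learns a slightly larger subspace that works at all current models, and projects the empirical gradients onto it.

**Step 1: Grouping.** Let
$$n_0=\min\{\lfloor T/(\kappa\log^{C}M)\rfloor,\ N-1,\ d\}.$$
If $n_0<S$, each client performs the descent of Step 4 alone, with its own empirical gradient. Otherwise, split a spanning tree into edge-disjoint subtrees with between $n_0$ and $3n_0$ edges each (Lemma A.1).

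Each subtree is a group of $n\le4d$ clients, and its root is the leader. A client in several groups takes part in all of them and keeps the output of a predetermined one. Every group repeats Steps 2–4 for $t_0=\lceil C\kappa\log M\rceil$ iterations.

**Step 2: Gradient evaluation.** The leader broadcasts query points $x_1,\dots,x_J$, rounded toward zero to $O(\log M)$ bits. These are the current models of the group, so $J=n$. Each client evaluates its empirical gradient at every point, rounds it to $O(\log M)$ bits, and clips its entries to $[-M^C,M^C]$. This defines matrices $\hat G_j=\hat G(x_j)$, whose rows stay with the clients.

The leader can multiply a vector by $\hat G_j$ or $\hat G_j^\top$ using one broadcast and one sum along the tree. We call this a *product*. It sends $O(d)$ numbers per link.

**Step 3: Subspace filtering.** Set $q=\lceil\log_2M\rceil$ and $R=I_n$. The leader repeats the following phase $\lceil C\log^2M\rceil$ times.

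1. Round $R$ to a symmetric matrix $\tilde R$ with $C\log^2M$ bits per entry. Define, without forming them,
$$\tilde B_j=(\tilde R\hat G_j\hat G_j^\top\tilde R)^q,\qquad \tilde B=[\tilde B_1,\dots,\tilde B_J].$$
2. Draw $\lceil C\log M\rceil$ random sign vectors $g$ and compute every $\tilde B_jg$. Give column $l$ of $\tilde B_j$ the weight equal to the mean of $(\tilde B_jg)_l^2$.
3. Sample $192S$ columns of $\tilde B$ independently, in proportion to these weights, and compute them. Skip this if all weights vanish.
4. Replace $R$ by the orthogonal projection whose kernel is spanned by $\ker R$ and the sampled columns.

The filter returns $\Pi=I-R$.

**Step 4: Model update.** The leader obtains row $i$ of $\Pi\hat G(x_i)$ by one product and calls it $g_i$. It then sets
$$x_i\leftarrow\mathrm{Proj}_{\mathcal X}(x_i-g_i/L).$$

**Final Step: Personalized output.** Client $i$ receives the average of its iterates $x_i^1,\dots,x_i^{t_0}$, with weights proportional to $(1-1/\kappa)^{t_0-t}$.

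**Variant for quadratic losses.** Suppose that $\nabla\ell(x;z)$ is affine in $x$. Always form groups, with $n_0=\min\{N-1,d\}$, and put
$$D=\binom{S+t_0}{S},\qquad D'=\min\{n,\ 17\lceil\kappa^2\rceil D\}.$$
The leader keeps the matrix $X\in\mathbb R^{n\times d}$ of current models at rank at most $D'$, starting from $X=0$.

The query points are now the origin and an orthonormal basis of the row space of $X$. The leader obtains each $\Pi\hat G_j$ in full, using one product per basis vector of the range of $\Pi$. It computes the $g_i$ by affine interpolation. After the gradient step, it takes a best rank-$D'$ approximation and projects each row onto $\mathcal X$, which only rescales rows. The last iterate is broadcast as two factors and is the output.

## 5 Analysis of Error and Communication

**Assumptions.**

**Assumption 5.1** (Strong convexity and smoothness). Every $F_s$ is $\mu$-strongly convex and $L$-smooth on $\mathcal X$, with $\mu>0$. We write $\kappa=L/\mu$.

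**Assumption 5.2** (Sub-exponential noise). For every client $i$, every $x\in\mathcal X$, every unit vector $v$ and every $|\lambda|\le1/\sigma$, a sample $z$ of client $i$ satisfies
$$\mathbb E\exp\big(\lambda\langle v,\nabla\ell(x;z)-\nabla f_i(x)\rangle\big)\le\exp(\lambda^2\sigma^2).$$

**Assumption 5.3** (Sample regularity). The map $\nabla\ell(\cdot;z)$ is $\Lambda(z)$-Lipschitz on $\mathcal X$, and $\|\nabla\ell(0;z)\|\le\Lambda(z)$. Moreover, $\mathbb E_{P_s}\Lambda(z)\le\Lambda$ for all $s$.

Let $M=\max\{100,N,d,m,S,L,1/\mu,\sigma,1/\sigma,\Lambda\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log M$, so $\Lambda$ enters only through logarithms. The algorithm is given $S,\mu,L$ and $M$.

The **standard class** consists of the instances with $\mu=1/2$, $L=2$, $\sigma=C_0$ and $\Lambda=C_0Nd$, for a large absolute constant $C_0$.

**Results.** We begin with the guarantee of FedSpan.

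**Theorem 5.4** (Achievable speedup). *Let Assumptions 5.1–5.3 hold and let $m\ge d$. For every $T\ge0$, every connected graph and all initial models in $\mathcal X$, FedSpan has budget $T$ and*
$$\mathcal E\le\tilde O\Big(\frac{\sigma^2d}{\mu m}\Big)\cdot\frac1{\max\{1,\ \min\{T/\kappa,N,d\}/S\}}.$$
*It uses polynomially many arithmetic operations and gradient evaluations. It ends within $T$ rounds if each link carries one unit per round.*

No protocol does substantially better.

**Theorem 5.5** (Lower bound). *Let $2\le S\le d$ and $m\ge CN^2d^2$. For each statement below there is a loss such that every blackboard protocol with budget $T$ satisfies the bound on some instance of the standard class.*

*(a) Even if the weights and the exact cluster centers are given,*
$$\mathcal E\ge\frac{c\,d/m}{1+\min\{T,N\}\log(2N)/S}.$$

*(b) If the labels are given as well, $\mathcal E\ge c\,(d/m)/(1+T)$.*

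*(c) If the weights are unknown, $\mathcal E\ge cS/m$ for every $T$.*

**Corollary 5.6** (Optimal trade-off). *For $2\le S\le d$ and $m\ge CN^2d^2$, the optimal worst-case speedup over the standard class with budget $T$ is*
$$\tilde\Theta\big(\max\{1,\ \min\{T,N,d\}/S\}\big).$$
*This holds on every connected graph and in the blackboard model.*

Theorem 5.5 uses a specially constructed loss and many samples. The next result needs neither.

In a *Gaussian least-squares instance*, each $P_s$ is a centered Gaussian law of features and response, and $\ell$ is half the squared error. We also require each $f_i$ to have its unconstrained minimizer in $\mathcal X$. The feature covariance may depend on the cluster.

**Theorem 5.7** (Lower bound for least squares). *Let $k\ge2$ and $K\ge1$ be integers with $K\le\min\{N,\binom Sk\}$ and $2^{k+1}K\le d$. Let $m\ge C(d+\log N)$. Every blackboard protocol with budget $T$ has*
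$$\mathcal E\ge\frac{c\,70^{-k}\,d/m}{1+TN/K}$$
*on some Gaussian least-squares instance of the standard class. This holds even if the weights, labels and exact cluster centers are given.*

For example, fix $k$ and take $N=K=\binom Sk$, $d=2^{k+1}N$ and $m=Cd$. Theorem 5.4 shows that speedup $\tilde\Omega(N/S)$ is attainable. Theorem 5.7 shows that it requires $T=\tilde\Omega(S^{k-1})$. Since $k$ is arbitrary, no budget polynomial in $S$ suffices.

With few clusters, quadratic losses are much cheaper.

**Theorem 5.8** (Quadratic losses). *Under the hypotheses of Theorem 5.4, suppose that $\nabla\ell(x;z)$ is affine in $x$ and that $\nabla f_i(x_i^\star)=0$ for all $i$. The quadratic variant of FedSpan has budget $\tilde O(\kappa^3SD)$ and*
$$\mathcal E\le\tilde O\Big(\frac{\sigma^2d}{\mu m}\cdot\frac{\kappa^3SD}{\min\{N,d\}}\Big),\qquad D=\binom{S+\lceil C\kappa\log M\rceil}{S}.$$

**Corollary 5.9** (Threshold at $\log N$ clusters). *Consider Gaussian least-squares instances of the standard class on any connected graphs. Let $N\to\infty$ with $N\le d$ and $Cd\le m\le N^{O(1)}$.*

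*(a) If $S=o(\log N)$, budget $N^{o(1)}$ suffices for speedup $N^{1-o(1)}$.*

*(b) If $S/\log N\to\infty$ and $S=N^{o(1)}$, then for every fixed $a\in[0,1]$ the optimal worst-case speedup with budget $N^a$ is $N^{a+o(1)}$.*

*(c) If $400\le S\le\log_2N$, worst-case speedup $g$ requires budget at least $c\,2^{S/200}g/N-1$.*

## 6 Discussion

**Communication overhead.** A round in which each client broadcasts one model costs $\tilde O(1)$ budget. In the regime of Corollary 5.6, any method built from such rounds needs $\tilde\Omega(S)$ rounds per unit of speedup, once that speedup exceeds a polylogarithmic factor. The cost of a round can be independent of $S$, as in FedSPD, but the total cost cannot.

**Cluster centers.** Theorem 5.5(b) with $T=0$ applies to every local procedure that starts from exact centers, weights and labels. Convergence of the centers therefore does not, by itself, imply any gain for the personalized models. This does not conflict with convergence theorems for the centers.

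**Network connectivity.** Lin et al. observe experimentally that the accuracy of FedSPD depends little on the topology. Corollary 5.6 gives a worst-case counterpart for optimal protocols. At equal total communication, a path is as good as a blackboard, up to logarithmic factors.

**Limitations.** The bounds concern the average client, and they match only for constant $\kappa$. In Theorem 5.5(a) and (b), the cluster risks are strongly convex but the individual sample losses are not convex. Theorem 5.7 needs cluster-dependent covariances. With a common covariance, as under the assumptions of Marfoq et al. (2021), the minimizers are linear in the weights. We report no experiments.

## 7 Conclusion

Under soft clustering, $N$ personalized models have roughly the statistical cost of $S$ models, but they can have the communication cost of $N$. We determined the worst-case trade-off for well-conditioned strongly convex risks in the large-sample regime. For high-dimensional least squares, we located the change from cheap to expensive personalization at about $\log N$ clusters. The exact exponent at $S=\Theta(\log N)$ remains open, as does the trade-off for general losses with fewer samples.

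## References

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.
- L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- M. Even, L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.
- M. Even, L. Massoulié, K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.
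- J.-B. Fermanian, B. Le Bars, A. Bellet. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233, 2026.
- A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *JACM*, 2004.
- A. Garg, T. Ma, H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. *NeurIPS*, 2014.
- A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- I-C. Lin, O. Yağan, C. Joe-Wong. FedSPD: A soft-clustering approach for personalized decentralized federated learning. arXiv:2410.18862, 2024.
- O. Marfoq, G. Neglia, A. Bellet, L. Kameni, R. Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.
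- Y. Ruan, C. Joe-Wong. FedSoft: Soft clustered federated learning with proximal local updating. *AAAI*, 2022.
- H. A. Salehi, M. Mahdavi, A. A. Mahyari, M. H. Amini. From task mixtures to specialized experts. arXiv:2610.00580, 2026.
- J. Shen, P. Li. A tight bound of hard thresholding. *JMLR*, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

# Supplementary Material

## A Proof of the Theorems

We use standard facts about nets and sub-Gaussian variables (Vershynin, 2018, Chapters 2 and 4).

### A.1 Proof of Theorem 5.4

**Lemma A.1** (Grouping). *A tree with at least $n_0\ge1$ edges splits into edge-disjoint subtrees with between $n_0$ and $3n_0$ edges each.*

*Proof.* Root the tree. While it has more than $3n_0$ edges, take a deepest vertex with at least $n_0$ edges below it. Each branch at this vertex has at most $n_0$ edges, so some set of branches has between $n_0$ and $2n_0$ edges in total. Split it off. More than $n_0$ edges remain. ∎

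Fix a group, and put $\delta=C\sigma\sqrt{d/m}\,\log M\ge M^{-2}$.

**Lemma A.2** (Uniform deviation). *With probability at least $1-M^{-20}$, we have $\|\hat G(x)-G(x)\|\le\delta$ for all $x\in\mathcal X$.*

*Proof.* First ignore rounding and clipping. Fix $x$ and unit vectors $a\in\mathbb R^n$ and $v\in\mathbb R^d$. Independence and Assumption 5.2 give
$$\mathbb E\exp\big(\lambda a^\top(\hat G(x)-G(x))v\big)\le\exp(\lambda^2\sigma^2/m)\qquad\text{for }|\lambda|\le m/\sigma .$$
Since $m\ge d$, we may take $\lambda=\sqrt{md}/\sigma$. The bilinear form then exceeds $\delta/8$ with probability at most $\exp(d-Cd\log M/8)$.

Take a union bound over $1/4$-nets for $a$ and $v$ and an $M^{-30}$-net of $\mathcal X$. There are at most $9^{5d}(3M^{30})^d$ triples. For large $C$, the operator norm is at most $\delta/4$ on the net, except with probability $M^{-21}$.

By Markov's inequality and Assumption 5.3, $\hat G-G$ is $M^{25}$-Lipschitz except with probability $M^{-21}$. This extends the bound to $\delta/2$ on all of $\mathcal X$.

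Rounding the points and entries to sufficiently many, $O(\log M)$, bits adds at most $\delta/2$. The entries are then at most $2\Lambda+\delta$ in absolute value, so clipping is inactive. ∎

The next lemma uses two published facts.

- **Random signs** (Achlioptas, 2003). For fixed $a$, the mean of $\langle a,g\rangle^2$ over $h$ independent sign vectors lies in $[\frac12,\frac32]\|a\|^2$, except with probability $2e^{-h/24}$.
- **Column sampling** (Frieze et al., 2004; Deshpande et al., 2006). Draw $h$ columns of a matrix $A$ independently, column $A_l$ having probability at least $\beta\|A_l\|^2/\|A\|_F^2$. If $\Pi_0$ projects onto their span, then
$$\mathbb E\|(I-\Pi_0)A\|_F^2\le\min_{\operatorname{rank}A'\le S}\|A-A'\|_F^2+\frac{S}{\beta h}\|A\|_F^2 .$$

**Lemma A.3** (Filter). *Let $J\le n+1$. Suppose that the columns of $G_1,\dots,G_J$ lie in a subspace $\mathcal U$ of dimension at most $S$, and that $\|\hat G_j-G_j\|\le\delta$ for all $j$. Then, over the randomness of Step 3,*
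$$\mathbb E\sum_{i=1}^n\max_j\|e_i^\top(\Pi\hat G_j-G_j)\|^2\le CS\delta^2\log^2M .$$

*Proof.* Consider one phase, which changes $R$ to $R'$. Define
$$A_j=R\hat G_j\hat G_j^\top R,\qquad B=[A_1^q,\dots,A_J^q],\qquad \Psi=\|B\|_F^2,\qquad\Gamma=nJ(8\delta)^{4q}.$$
Thus $\Psi$ is the sum of $s^{4q}$ over all singular values $s$ of all matrices $R\hat G_j$. We have $\|\hat G_j\|\le M^{O(1)}$ and $\Gamma\ge M^{-8q}$. Telescoping the matrix powers therefore shows that the chosen precision gives $\|\tilde B-B\|_F^2\le\Gamma$.

*The matrix $B$ is nearly of rank $S$.* Let $\Pi_1$ project onto $R\,\mathcal U$. A left singular vector of $R\hat G_j$ with singular value $s>0$ has the form $w=R\hat G_jv/s$ with $\|v\|=1$. Since $RG_jv\in R\,\mathcal U$, we get $\|(I-\Pi_1)w\|\le\delta/s$. Treating $s\ge8\delta$ and $s<8\delta$ separately gives
$$\|(I-\Pi_1)B\|_F^2\le\Psi/64+\Gamma .$$
Hence $\|(I-\Pi_1)\tilde B\|_F^2\le\Psi/32+4\Gamma$. Also $\|\tilde B\|_F^2\le2\Psi+2\Gamma$.

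*The potential decreases.* Let $\Psi'$ be the next potential. Since $R'=R'R$, it equals $\sum_j\operatorname{tr}(R'A_jR')^{2q}$. Take an orthonormal eigenbasis of $R'A_jR'$ in the range of $R'$. For each of its vectors, Jensen's inequality gives $(w^\top A_jw)^{2q}\le w^\top A_j^{2q}w$. Summing,
$$\Psi'\le\|R'B\|_F^2\le\min\{\Psi,\ 2\|R'\tilde B\|_F^2+2\Gamma\}.$$

Each $\tilde B_j$ is symmetric. So, with probability at least $7/8$, all weights in Step 3 lie between $\frac12$ and $\frac32$ times the squared column norms. On this event, column sampling applies with $\beta=1/3$ and $h=192S$. It gives
$$\mathbb E\|R'\tilde B\|_F^2\le\Psi/32+4\Gamma+(2\Psi+2\Gamma)/64 .$$
Off this event we use $\Psi'\le\Psi$. Altogether,
$$\mathbb E\Psi'\le\Psi/4+11\Gamma .$$

Initially $\Psi/\Gamma\le M^{O(q)}$. After $\lceil C\log^2M\rceil$ phases we therefore have $\mathbb E\Psi\le16\Gamma$, and
$$\mathbb E\max_j\|R\hat G_j\|^2\le(16\Gamma)^{1/(2q)}=64\delta^2(16nJ)^{1/(2q)}\le C\delta^2 .$$

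*From operator norms to rows.* Put $E_j=\Pi\hat G_j-G_j=(\hat G_j-G_j)-R\hat G_j$. Then $\mathbb E\max_j\|E_j\|^2\le C\delta^2$.

The columns of every $E_j$ lie in the same space $\mathcal W=\mathcal U+\operatorname{range}\Pi$, whose dimension is at most $CS\log^2M$. Consequently $\|e_i^\top E_j\|\le\|\Pi_{\mathcal W}e_i\|\,\|E_j\|$. Finally, $\sum_i\|\Pi_{\mathcal W}e_i\|^2=\dim\mathcal W$. ∎

**Error.** Condition on data for which Lemma A.2 holds. That event is uniform in $x$, so Lemma A.3 applies in every iteration, although the iterates depend on the data.

The vectors used to retrieve $g_i$ are rounded to $O(\log M)$ bits, finely enough to change each row by at most $\delta/n$. Thus the errors $\varepsilon_i^t=g_i^t-\nabla f_i(x_i^t)$ satisfy
$$\mathbb E\sum_i\|\varepsilon_i^t\|^2=\tilde O(S\delta^2).\tag{1}$$

Fix a client and drop its index. Write $\Delta_t=f(x^t)-f(x^\star)$ and $r_t=\|x^t-x^\star\|$. Smoothness and strong convexity give
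$$\Delta_{t+1}\le\langle\nabla f(x^t),x^{t+1}-x^\star\rangle+\tfrac L2\|x^{t+1}-x^t\|^2-\tfrac\mu2r_t^2 .$$
The optimality condition of the projection gives
$$\langle g^t,x^{t+1}-x^\star\rangle\le\tfrac L2\big(r_t^2-r_{t+1}^2-\|x^{t+1}-x^t\|^2\big).$$
Moreover, $\|\varepsilon^t\|r_{t+1}\le\|\varepsilon^t\|^2/\mu+\Delta_{t+1}/2$, because $\Delta_{t+1}\ge\mu r_{t+1}^2/2$. Combining the three inequalities,
$$\Delta_{t+1}\le(L-\mu)r_t^2-Lr_{t+1}^2+2\|\varepsilon^t\|^2/\mu .$$

The distance terms telescope under the output weights. By convexity and (1), the total expected excess risk of the group is at most
$$4nL(1-1/\kappa)^{t_0}+\tilde O(S\delta^2/\mu)=\tilde O(S\delta^2/\mu).$$

Every excess risk is at most $4\Lambda$, so the failure event of Lemma A.2 contributes negligibly. The same is true of rounding the outputs. There are at most $N/n_0$ groups, and hence $\mathcal E=\tilde O(S\delta^2/(\mu n_0))$.

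If $n_0<S$, the same descent with $n=1$ has $\|\varepsilon^t\|\le\delta$, which gives $\mathcal E=\tilde O(\delta^2/\mu)$. The two cases give the stated bound.

**Communication.** Each multiplication by $\tilde B_j$ uses $2q$ products. It is carried out exactly, on dyadic numbers with $O(\log^3M)$ bits. A product therefore costs $\tilde O(1)$ units per link, and its messages can be padded to a fixed length.

An iteration uses $\tilde O(n+S)=\tilde O(n_0)$ broadcasts and products, in $\tilde O(1)$ sequential batches. Pipelining along a tree of depth less than $n$ completes each batch in $\tilde O(n_0)$ rounds. The groups are edge-disjoint, so they run simultaneously.

The number of rounds and the number of units per link are thus both $\tilde O(\kappa n_0)$. They are at most $T$ when the exponent in the definition of $n_0$ is large enough. Only $N-1$ links are used, so the budget is at most $T$. All local computations are gradient evaluations or linear algebra of polynomial size. ∎

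### A.2 An Information Bound

Let $\tau=(\tau_1,\dots,\tau_K)$ with $\tau_j\in[-m^{-1/2},m^{-1/2}]^p$. Give its coordinates independent priors with density $\sqrt m\cos^2(\pi\sqrt m\,t/2)$. This density has Fisher information $\pi^2m$.

Suppose that the datasets are independent given $\tau$, with positive smooth densities that may be differentiated under the integral. This holds in our finite and Gaussian constructions. Let $\zeta_{ij}$ be the score of $\mathcal D_i$ with respect to $\tau_j$.

Client $i$ must estimate its *target* $\tau_{j(i)}$, and each block is the target of at most $2N/K$ clients. Let $\zeta_i$ collect the scores $\zeta_{ij}$ over those $j$ that are targets of clients other than $i$.

**Lemma A.4.** *Suppose that the following hold for all $\tau$ and $i$.*

1. *$\mathbb E\|\zeta_{i,j(i)}\|^2\le Cmp$.*
2. *$\zeta_i=\zeta_i'+\zeta_i''$, where both terms are functions of $\mathcal D_i$, $\ \mathbb E e^{\langle v,\zeta_i'\rangle}\le e^{m\nu^2\|v\|^2}$ for all $v$, and $\mathbb E\|\zeta_i''\|^2\le CmKp/N$.*

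*Then every blackboard protocol with at most $b$ bits has Bayes risk*
$$\frac1N\sum_i\mathbb E\|\hat\tau_i-\tau_{j(i)}\|^2\ge\frac{c\,p/m}{1+\nu^2\min\{b/(Kp),N\}} .$$

*Proof.* We may fix the randomness of the protocol. Let $Y$ be the transcript, and fix $\tau$. Each event $\{Y=y\}$ is a product of events $\{\mathcal D_i\in A_{iy}\}$. In particular, the datasets remain independent given $Y$.

The score of the observation $(Y,\mathcal D_i)$ with respect to $\tau_{j(i)}$ is
$$\zeta_{i,j(i)}+\sum_{l\ne i}\mathbb E[\zeta_{l,j(i)}\mid Y].$$
Its summands are orthogonal. Indeed, conditional independence gives, for $l\ne l'$,
$$\mathbb E\big\langle\mathbb E[\zeta_{lj}\mid Y],\mathbb E[\zeta_{l'j}\mid Y]\big\rangle=\mathbb E\langle\zeta_{lj},\zeta_{l'j}\rangle=0 .$$
The terms involving $\zeta_{i,j(i)}$ reduce to this case by conditioning on $Y$. Let $\mathcal I_i$ be the expected squared norm of the score. Summing over clients,
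$$\sum_i\mathcal I_i\le CNmp+\frac{2N}K\sum_l\mathbb E\big\|\mathbb E[\zeta_l\mid Y]\big\|^2.\tag{2}$$

For any event $A$ of positive probability, Jensen's inequality gives
$$\langle v,\mathbb E[\zeta_l'\mid A]\rangle\le m\nu^2\|v\|^2+\log(1/\mathbb P(A)).$$
Optimizing over $v$ yields $\|\mathbb E[\zeta_l'\mid A]\|^2\le4m\nu^2\log(1/\mathbb P(A))$. Apply this to the events $A_{ly}$, whose probabilities multiply to $\mathbb P(Y=y)$. With $H$ denoting entropy,
$$\sum_l\mathbb E\big\|\mathbb E[\zeta_l'\mid Y]\big\|^2\le4m\nu^2H(Y)\le4m\nu^2b .$$
The same sum is also at most $\sum_l\mathbb E\|\zeta_l'\|^2\le2m\nu^2NKp$. Substituting these bounds and the bound on $\zeta_l''$ into (2),
$$\frac1N\sum_i\mathcal I_i\le Cmp\,\big(1+\nu^2\min\{b/(Kp),N\}\big).$$

The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error for a scalar parameter is at least the reciprocal of the sum of its expected Fisher information and the information of its prior. Apply it to each of the $Np$ estimated coordinates, with the other parameters fixed. Averaging, and using the convexity of $t\mapsto1/t$, completes the proof. ∎

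### A.3 Proof of Theorem 5.5

We place the clients' minimizers in disjoint small balls and hide an independent vector in each ball.

**Weights.** Put $r=\lfloor S/2\rfloor$ and $p=d-r\ge d/2$. By Hoeffding's inequality and a union bound, there are $\epsilon_1,\dots,\epsilon_N\in\{\pm1\}^r$ with
$$\langle\epsilon_i,\epsilon_j\rangle^2\le4r\log(2N)\qquad(i\ne j).$$
Let $\alpha_i=(\frac12+\frac i{4N})\epsilon_i$ and $\beta_{ij}=\langle\alpha_i,\alpha_j\rangle/\|\alpha_j\|^2$. Then $\beta_{ii}=1$. For $i\ne j$,
$$\beta_{ij}^2\le\frac{9\log(2N)}r,\qquad\|\alpha_i-\alpha_j\|\ge\frac{\sqrt r}{4N}.$$

We use $2r$ clusters, indexed by $(l,\pm)$ with $l\le r$. Client $i$ gives cluster $(l,\pm)$ the weight $(1\pm\alpha_{il})/(2r)$. If $S$ is odd, we add a copy of one cluster with weight zero.

**Distributions.** A sample is $z=(z_0,z_1,\dots,z_N)$, with $z_0\in\{\pm1\}^r$ and $z_j\in\{\pm1\}^p$. For $\|\theta\|_1\le1/2$, let $Q_\theta$ have density $1+\langle\theta,z\rangle$ with respect to the uniform law. It has mean $\theta$ and is affine in $\theta$. Define the linear map
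$$\theta(\alpha)=\Big(\frac\alpha{4r},\ \Big(\frac{\langle\alpha,\alpha_j\rangle}{\|\alpha_j\|^2}\,\tau_j\Big)_{j\le N}\Big).$$

Cluster $(l,\pm)$ is $Q_{\theta(\pm re_l)}$. Its coefficient on each $\tau_j$ has absolute value at most $2$. Hence its parameter has $\ell_1$ norm at most $1/4+2Np/\sqrt m\le1/2$. By linearity, client $i$ samples exactly from $Q_{\theta(\alpha_i)}$.

**Loss.** Write $x=(w,y)\in\mathbb R^r\times\mathbb R^p$. Put $a_j=(\alpha_j/(4r),0)$ and $\rho=1/(64N\sqrt r)$. The open balls of radius $2\rho$ around the $a_j$ are disjoint and lie in $\{\|x\|<1/4\}$.

Let $\psi_j:\mathbb R^d\to[0,1]$ be a smooth radial cutoff that equals $1$ within distance $\rho$ of $a_j$ and vanishes at distance $2\rho$ and beyond. Choose it with $\|\nabla\psi_j\|\le C/\rho$ and $\|\nabla^2\psi_j\|\le C/\rho^2$. Set
$$\ell(x;z)=\tfrac12\|x\|^2-\langle z_0,w\rangle-\sum_{j=1}^N\psi_j(x)\langle z_j,y\rangle .$$

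**Assumptions.** On the support of $\psi_j$ we have $\|y\|\le2\rho$. Therefore $\psi_j(x)\langle v,y\rangle$ has gradient norm at most $C\|v\|$ and Hessian norm at most $C\|v\|/\rho$.

- The Hessian of each $F_s$ is within $C\sqrt{p/m}/\rho\le1/2$ of the identity. This gives Assumption 5.1.
- For a unit vector $v$, the quantity $\langle v,\nabla\ell(x;z)\rangle$ is affine in $z$, with a coefficient vector of norm at most $C$. The density of $Q_\theta$ is at most $3/2$, so after centering this quantity is sub-Gaussian with an absolute constant. This gives Assumption 5.2.
- Assumption 5.3 holds with $\Lambda(z)\le C\sqrt p/\rho\le CNd$.

**Minimizers.** The point $(\pm e_l/4,0)$ lies outside all the balls and is stationary for cluster $(l,\pm)$. It is therefore that cluster's center. Neither the centers nor the weights depend on $\tau$.

Within distance $\rho$ of $a_i$,
$$f_i(x)=\tfrac12\|x\|^2-\langle\alpha_i/(4r),w\rangle-\langle\tau_i,y\rangle .$$
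Since $\|\tau_i\|\le\sqrt{p/m}<\rho$, we get $x_i^\star=(\alpha_i/(4r),\tau_i)$. By strong convexity, the excess risk of client $i$ is at least $\frac14\|\hat y_i-\tau_i\|^2$.

**Part (a).** We apply Lemma A.4 with $K=N$, $j(i)=i$ and $b=TNd$. One sample of client $i$ has score
$$\frac{\beta_{ij}z_j}{1+\langle\theta(\alpha_i),z\rangle}$$
with respect to $\tau_j$. The denominator is at least $1/2$, so condition 1 holds.

A linear functional of the blocks $j\ne i$ has mean zero. It is bounded in absolute value by twice a signed sum of the coordinates of $z$, and the density is at most $3/2$. It is therefore sub-Gaussian. Summing over the $m$ samples, condition 2 holds with $\zeta_i''=0$ and
$$\nu^2=C\max_{i\ne j}\beta_{ij}^2\le C\log(2N)/S .$$
Since $b/(Kp)\le2T$, the lemma proves (a).

**Part (b).** Include the labels in the datasets. Given its label, a sample has a score of the same form, with coefficients at most $2$ in absolute value. The same argument applies with $\nu=C$.

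**Part (c).** Use the loss $\frac12\|x\|^2-\langle z_0,w\rangle$ and the clusters $Q_{\pm e_l/4}$ on $\{\pm1\}^r$. For $\tau_i\in[-m^{-1/2},m^{-1/2}]^r$, give client $i$ the weights $(1\pm4r\tau_{il})/(2r)$. They are nonnegative because $m\ge16r^2$.

Client $i$ then samples from $Q_{\tau_i}$ and has minimizer $(\tau_i,0)$. The instance is in the standard class, and $\zeta_i=0$. Lemma A.4, with $K=N$, $p=r$ and $\nu\to0$, gives $\mathcal E\ge cr/m$. ∎

### A.4 Proof of Theorem 5.7

We choose the covariances so that each mixture of $k$ clusters has a minimizer that uses a feature of its own.

**Covariances.** Choose distinct $k$-subsets $I_1,\dots,I_K$ of $\{1,\dots,S\}$, and let $\mathcal F$ be the family of all their subsets. Then $|\mathcal F|\le d/2$. Put $p=d+1-|\mathcal F|$, so that $d/2\le p\le d$.

Define $\Phi_s$ on $\mathbb R^{\mathcal F}$ by $\Phi_se_A=e_{A\triangle\{s\}}$ if $A\triangle\{s\}\in\mathcal F$, and $\Phi_se_A=0$ otherwise. This matrix is symmetric and has norm at most $1$. Let $V_s=I-\Phi_s/3$. Let $\Theta\in\mathbb R^{p\times\mathcal F}$ have column $\tau_j$ at $I_j$, and zero columns elsewhere.

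A sample of cluster $s$ is
$$z=(\gamma+\Theta^\top\xi,\ \xi),\qquad\gamma\sim\mathcal N(0,V_s),\quad\xi\sim\mathcal N(0,I_p),$$
with $\gamma$ and $\xi$ independent. Coordinate $\emptyset$ is minus the response, and the other $d$ coordinates are the features.

Write $x=(w,y)\in\mathbb R^{\mathcal F\setminus\{\emptyset\}}\times\mathbb R^p$ and $\bar w=(1,w)$. Then $\ell(x;z)=\frac12\langle(1,x),z\rangle^2$, and
$$F_s(x)=\tfrac12\bar w^\top V_s\bar w+\tfrac12\|y+\Theta\bar w\|^2.\tag{3}$$

Call $\tau$ *good* if $\|\Theta\|\le1/10$. For good $\tau$, the covariance of $z$ has spectrum in $[1/2,2]$. Each directional gradient is a product of two Gaussians of bounded variance, so it is sub-exponential under every mixture. With $\Lambda(z)=\|z\|^2$, the instance is in the standard class.

Under the prior, the entries of $\Theta$ are independent, centered and bounded by $m^{-1/2}$. Since $m\ge Cd$, the parameter $\tau$ is good except with probability $2e^{-cm}$.

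**Minimizers.** Assign the clients to $1,\dots,K$ as evenly as possible. A client assigned to $j$ has uniform weights on $I_j$. Put $W=\frac1k\sum_{s\in I_j}\Phi_s$. By (3), its unconstrained minimizer satisfies
$$\bar w=g/g_\emptyset,\qquad y=-\Theta\bar w,\qquad g=(I-W/3)^{-1}e_\emptyset=\sum_{t\ge0}3^{-t}W^te_\emptyset .$$

On the subsets of $I_j$, the matrix $W$ is the simple random walk on a $k$-cube. Hence $g$ is nonnegative and supported on these subsets, with $1\le g_\emptyset\le3/2$ and $\|g-e_\emptyset\|\le1/2$. The walk reaches $I_j$ in $k$ steps with probability $k!/k^k\ge e^{-k}$. No other $I_{j'}$ is a subset of $I_j$. Therefore
$$y^\star=-\omega\tau_j,\qquad\omega=g_{I_j}/g_\emptyset\ge\tfrac23(3e)^{-k}.$$

The number $\omega$ is known and is the same for all clients. For good $\tau$, the minimizer lies in $\mathcal X$.

For a single cluster, $V_s^{-1}e_\emptyset$ is supported on $\emptyset$ and $\{s\}$. These columns of $\Theta$ vanish because $k\ge2$. The cluster centers thus do not depend on $\tau$.

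**Scores.** Include the labels $s_1,\dots,s_m$ in each dataset. Differentiating the Gaussian log-density gives
$$\zeta_{ij}=\sum_{t=1}^m\eta_{tj}\,\xi_t,\qquad\eta_{tj}=(V_{s_t}^{-1}\gamma_t)_{I_j}.$$
Given the labels, the vectors $\eta_t\in\mathbb R^K$ are independent centered Gaussians with covariance at most $\frac32I$. They are independent of the $\xi_t$. Condition 1 of Lemma A.4 follows.

Since $m\ge K$, a net argument and the chi-square tail bound show that the event
$$A=\Big\{\Big\|\sum_t\eta_t\eta_t^\top\Big\|\le Cm\Big\}$$
has probability at least $1-e^{-m}$. Given the $\eta_t$, the vector $\zeta_i$ is centered Gaussian. On $A$ its covariance is at most $Cm$ times the identity. Thus $\zeta_i'=\zeta_i\mathbf 1_A$ satisfies condition 2 with $\nu=C$.

For the remainder, the Cauchy–Schwarz inequality and $m\ge2\log N$ give
$$\mathbb E\|\zeta_i\mathbf 1_{A^c}\|^2\le p\,\mathbb E\Big[\mathbf 1_{A^c}\sum_t\|\eta_t\|^2\Big]\le CpmKe^{-m/2}\le CmKp/N .$$
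These bounds hold for every $\tau$, good or not.

**Conclusion.** Let $\hat\tau_i$ be the projection of $-\hat y_i/\omega$ onto the parameter cube. By Lemma A.4, its average Bayes risk is at least
$$\frac{c\,p/m}{1+\min\{TN/K,N\}} .$$
Its squared error never exceeds $4p/m$. So the bad parameters contribute at most $8(p/m)e^{-cm}$, which is at most half of the displayed bound because $m\ge C\log N$.

Some good $\tau$ therefore has at least half the displayed error. For this $\tau$, the excess risk of client $i$ is at least $\frac14\omega^2\|\hat\tau_i-\tau_{j(i)}\|^2$. Since $(3e)^2<70$, the theorem follows. ∎

### A.5 Proof of Theorem 5.8

**Lemma A.5** (Truncation). *Let $Z_0$ have rank at most $D\le D'$, and let $Z'$ be a best rank-$D'$ approximation of $Z$. With $\epsilon=\sqrt{D/(D'+1-D)}$,*
$$\|Z'-Z_0\|_F\le(1+2\epsilon)\|Z-Z_0\|_F .$$

*Proof.* Put $a=\|Z'-Z_0\|_F$, $b=\|Z-Z_0\|_F$ and $E=Z-Z'$. Since $\langle Z',E\rangle=0$, we have $a^2\le b^2+2\langle Z_0,E\rangle$.

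Project $Z_0$ onto the orthogonal complements of the row and column spaces of $Z'$. This preserves its inner product with $E$, and it gives a matrix of rank at most $D$ and Frobenius norm at most $a$. Hence $\langle Z_0,E\rangle\le\sqrt D\,a\|E\|$.

By Weyl's inequality for singular values,
$$\|E\|=s_{D'+1}(Z)\le s_{D'+1-D}(Z-Z_0)\le b/\sqrt{D'+1-D}.$$
So $a^2\le b^2+2\epsilon ab$, which implies the claim. ∎

Write $\nabla f_i(x)=A_ix-b_i$, where $A_i$ and $b_i$ are linear in $u_i$. Let the rows of $Y^t$ be the iterates of exact projected gradient descent from the origin.

Projection onto $\mathcal X$ only rescales a vector. During the first $t_0$ iterations, the iterates of client $i$, before and after projection, therefore lie in the span of $\{A_i^lb_i:l<t_0\}$. Each $A_i^lb_i$ is a polynomial in $u_i$ of degree at most $t_0$, whose vector coefficients do not depend on $i$. There are $D$ monomials of such degree. Thus every exact iterate matrix, before or after projection, has rank at most $D$.

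Condition on the event of Lemma A.2. A current model $x$ is an affine combination of the query points, and the absolute values of its coefficients sum to at most $1+2\sqrt{D'}$. The true gradient is affine. By Lemma A.3, with the same rounding as in (1), the matrix of interpolated gradients has expected squared Frobenius error at most
$$\varepsilon^2=\tilde O(D'S\delta^2).$$

The exact gradient step is a $(1-1/\kappa)$-contraction, and projection is nonexpansive. By Lemma A.5, truncation increases the distance to the exact iterate by a factor of at most $1+1/(2\kappa)$. If $D'=n$, truncation changes nothing. Hence $a_t=(\mathbb E\|X^t-Y^t\|_F^2)^{1/2}$ satisfies $a_0=0$ and
$$a_{t+1}\le\Big(1+\frac1{2\kappa}\Big)\Big(\Big(1-\frac1\kappa\Big)a_t+\frac\varepsilon L\Big)\le\Big(1-\frac1{2\kappa}\Big)a_t+\frac{3\varepsilon}{2L}.$$
It follows that $a_t\le3\varepsilon/\mu$.

Row $i$ of $Y^{t_0}$ is within $(1-1/\kappa)^{t_0}$ of $x_i^\star$. Since $\nabla f_i(x_i^\star)=0$, the excess risk is at most $L/2$ times the squared distance to $x_i^\star$. The group's total expected excess risk is therefore $\tilde O(\kappa D'S\delta^2/\mu)$. We sum over the groups, and treat the failure event and output rounding as in Appendix A.1. Since $D'=O(\kappa^2D)$, this gives the error bound.

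Each iteration uses $\tilde O(SD')$ broadcasts and products. The final factors consist of $2D'$ vectors of length at most $4d$. The budget is thus $\tilde O(\kappa SD')=\tilde O(\kappa^3SD)$. ∎

### A.6 Proof of the Corollaries

**Corollary 5.6.** Theorem 5.4 attains the stated speedup. For the converse, use Theorem 5.5(a) when $\min\{T,N\}\le d$, and Theorem 5.5(c) otherwise. ∎

**Corollary 5.9.** Here $\log M=O(\log N)$ and $\kappa=4$.

(a) We have $t_0=O(\log N)$. If $S=o(\log N)$, then $D\le(e(1+t_0/S))^S=N^{o(1)}$. Apply Theorem 5.8.

(b) Let $k\ge2$ be the least integer with $\binom Sk\ge N$. Since $\binom Sk\ge(S/k)^k$ and $S/\log N\to\infty$, it exists and satisfies $k=o(\log N)$. Take $K=\lfloor N/2^{k+1}\rfloor$. Theorem 5.7 bounds the speedup by
$$C\,70^k(1+2^{k+2}T)=N^{a+o(1)}.$$
Theorem 5.4 attains $N^{a-o(1)}$, because $S=N^{o(1)}$.

(c) Take $k=\lfloor S/200\rfloor$ and $K=200^k$. Then $K\le\binom Sk$ and $2^{k+1}K\le2^S\le N\le d$. Theorem 5.7 gives $g\le C\,70^k(1+TN/K)$. Rearranging,
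$$T\ge c\,(20/7)^k g/N-1\ge c\,2^{S/200}g/N-1 .\qquad∎$$
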